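\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\capa}{cap}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An asymptotically sharp accuracy barrier for stable multistep
schemes on a frequency interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Daniel--Moore theorem limits the order of an A-stable multistep or general
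linear method with $n$ poles to $2n$, but it does not bound the error at a finite
step size. We find the asymptotically smallest uniform error with which such a
method can approximate $\ee^{\ii x}$ on $[-\omega,\omega]$. The number of steps
is unrestricted, damping is allowed, no order conditions are imposed, and
parasitic roots must stay outside the error tolerance. The smallest error is
$\kappa_n+o(1)$ times the phase error of the unitary $(n,n)$-rational best
approximant as the latter tends to zero, uniformly in $n\geq1$ and $\omega$. Here
\[
\kappa_n=\frac12\prod_{j=1}^n\frac{j^2-1/9}{j^2-1/4}
\]
increases from $16/27$ to $3\sqrt3/8$. For linear multistep methods the smallest
error is asymptotic to $\omega^3/81$. The same law holds, with other constants,
when damping and phase error are combined in any fixed absolute norm. The limit
of the constants is then given by a logarithmic capacity.
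\end{abstract}

\section{Introduction}

Time integrators for oscillatory problems rest on approximations to the
exponential function on the imaginary axis. A one-step method multiplies a mode
of scaled frequency $x$ by a rational function of $x$. Multistep and general
linear methods replace this factor by a root $\zeta(x)$ of a polynomial in two
variables, and one asks for
\begin{equation}\label{eq:problem}
P(\zeta(x),\ii x)=0,\qquad \zeta(x)\approx\ee^{\ii x},\qquad x\in[-\omega,\omega].
\end{equation}
For a linear system, a step requires one shifted linear solve for each pole of
the method. Storing more past steps requires no further solves. Unconditional
stability for oscillatory problems requires
\begin{equation}\tag{$\star$}\label{eq:stable}
|\zeta|\leq1\quad\text{whenever}\quad P(\zeta,\ii x)=0,\qquad x\in\R.
\end{equation}
We ask how accurate \eqref{eq:problem} can be under \eqref{eq:stable} with $n$
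poles and any number of steps.

At the single point $x=0$ the answer is classical. Dahlquist \cite{Dah63} showed
that A-stable linear multistep methods have order at most two. Daniel and Moore
\cite{DM70} conjectured the bound $2n$ for $n$ poles, and Wanner, Hairer and
N{\o}rsett \cite{WHN78} proved it using order stars. Among A-stable methods of
order $2n$, the diagonal Pad\'e approximant has the smallest error constant
\cite[Section~V.4]{HW96}. In this sense additional steps give no gain. The error
constant remains a standard objective when stable multistep methods are
optimized, see \cite{JKL26} for a recent example.

In wave propagation and quantum dynamics it is often better to give up order for
uniform accuracy on an interval \cite{HHM96,JS23}. A natural class of one-step
approximations for this purpose consists of the \emph{unitary} rational
functions, which have modulus one on the imaginary axis. Jawecki and Singh
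\cite{JS24} found that, under non-degeneracy assumptions, interpolation and the
AAA and AAA--Lawson methods produce unitary approximants without being
constrained to do so. They went on to characterize the best unitary approximant
and to prove that it is A-stable \cite{JS23}. For its computation see
\cite{Jaw25}. The closest earlier result to ours is due to Jawecki \cite{Jaw24}:
no rational function of the same degree has less than half its error. That proof
counts the real zeros of a rational function of degree at most $4n$, and does not
extend to the roots in \eqref{eq:problem}.

We compare the unitary best approximant of degree $n$ with stable methods that
have $n$ poles and any number of steps. We assume that the accurate roots can be
told apart from the parasitic ones, in the sense that no root meets the boundary
of the error tolerance. Without an assumption of this kind there is no barrier,
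see Remark~\ref{rmk:runge}. Let $\delta_n(\omega)$ be the phase error of the
unitary best approximant. In the limit of small errors, uniformly in $n\geq1$ and
$\omega$, we prove the following.
\begin{enumerate}
\item[(i)] Every such method has an error of at least
$(\kappa_n-o(1))\,\delta_n(\omega)$.
\item[(ii)] There are A-stable methods with an error of at most
$(\kappa_n+o(1))\,\delta_n(\omega)$. They may use many steps, and they need not
be consistent in the classical sense.
\item[(iii)] The constants satisfy $\kappa_n<1$ and
$\kappa_n\to1/(2\capa K)$. Here $K$ is the stable half of the unit ball of the
norm in which the error is measured, and $\capa$ is logarithmic capacity. For the
Euclidean norm, $\kappa_n$ is the product given in the abstract.
\end{enumerate}
Thus, on an interval, the unitary best approximant can be beaten. In the
Euclidean norm, however, it is asymptotically within a factor $27/16$ of every
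method in this class. The uniformity matters, since the result covers large steps
with many poles as well as the limit $\omega\to0$.

Three ideas in the proof have older sources. Comparing the roots of one method
with a second approximation is the idea of the relative order stars of Jeltsch
and Nevanlinna \cite{JN81}, see also \cite{IN91}. Lower bounds from the winding
number of an error curve are familiar from meromorphic approximation on the disc
\cite{AAK71,Tre81}. Extremal functions have often been built by conformal
mapping, for instance in \cite{EY07}. Our comparison function has an error curve
that winds along the boundary of a multiple of $K$. This shape makes the count
independent of the parasitic roots, and it leads to the sharp constant.

\paragraph{Outline of the paper.}
Section~\ref{sec:setting} fixes the setting and states the main result,
Theorem~\ref{thm:main}. In Section~\ref{sec:extremal} we construct the comparison
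functions and derive a non-asymptotic bound on $\omega$,
Proposition~\ref{prop:barrier}. Section~\ref{sec:compare} relates this bound to
unitary best approximation. In Section~\ref{sec:attain} we turn the comparison
functions into A-stable schemes. Section~\ref{sec:conclude} completes the proof
and gives some consequences, including the classical order barrier. Two auxiliary
results are proved in Appendices~\ref{app:model} and~\ref{app:layer}.

\section{Stable schemes and their error on an interval}\label{sec:setting}

Let $\Pi=\{z\in\C:\real z>0\}$. A \emph{scheme} with $k\geq1$ steps is a
polynomial
\[
P(\zeta,z)=\sum_{j=0}^kp_j(z)\,\zeta^j,\qquad p_k\not\equiv0.
\]
For a linear system $\phi'=A\phi$ and a step size $h$, it defines the recurrence
$\sum_jp_j(hA)\phi_{m+j}=0$. The \emph{poles} of the scheme are the zeros of
$p_k$, counted with multiplicity. Linear multistep methods give schemes of degree
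one in $z$. Runge--Kutta and general linear methods with $n$ stages, and
multistep methods with $n$ derivatives, have characteristic polynomials of degree
at most $n$ in $z$.

We call a scheme \emph{stable} if it has no poles on the imaginary axis and
satisfies \eqref{eq:stable}. It is \emph{A-stable} if, for all $z$ with
$\real z\leq0$, we have $p_k(z)\neq0$ and all roots of $P(\cdot,z)$ lie in the
closed unit disc. Let $\mathcal S_n$ be the class of stable schemes with at most
$n$ poles in $\Pi$ and any number of steps. It contains all A-stable schemes with
at most $n$ poles. We assume $n\geq1$ throughout.

\paragraph{The error of a root.}
If a root of $P(\cdot,\ii x)$ is written as $\zeta=\ee^{\ii x-v}$, then
$\real v$ is its damping and $\imag v$ is its phase lag per step. Stability gives
$\real v\geq0$. We fix a norm on $\C$, regarded as a real vector space, with
\[
\|\overline v\|=\|v\|\qquad\text{and}\qquad\|\ii\|=1.
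\]
These conditions imply $|\imag v|\leq\|v\|$. The main example is the Euclidean
norm $|v|$. Another is $\max(|\real v|/\theta,|\imag v|)$, which permits $\theta$
times as much damping as phase error. We put
\[
K=\{v:\|v\|\leq1,\ \real v\geq0\},\qquad J=[-\ii,\ii],\qquad
\varrho=\max_{v\in K}|v|.
\]
Constants may depend on the norm without further mention.

Let $0<\eps<\pi$. A scheme \emph{resolves $[-\omega,\omega]$ with tolerance
$\eps$} if, for each $x\in[-\omega,\omega]$, the function
\begin{equation}\label{eq:resolve}
v\mapsto P(\ee^{\ii x-v},\ii x)
\end{equation}
has a zero with $\|v\|<\eps$ and no zero with $\|v\|=\eps$. This holds, for
instance, if throughout the interval the principal root has an error below $\eps$
and all parasitic roots have errors above $\eps$. We write $\eps_n(\omega)$ for
the infimum of the tolerances with which schemes in $\mathcal S_n$ resolve
$[-\omega,\omega]$.

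\paragraph{Unitary best approximation.}
Let
\[
\delta_n(\omega)=\inf_r\ \max_{|x|\leq\omega}
\big|\arg\big(r(\ii x)\,\ee^{-\ii x}\big)\big|,
\]
where $r$ ranges over the unitary $(n,n)$-rational functions and
$\arg\in(-\pi,\pi]$. This is a non-decreasing function of $\omega$. The infimum
is attained, and hence positive \cite[Section~3]{JS23}. We have
$\delta_n(\omega)<\pi$ if and only if $\omega<(n+1)\pi$
\cite[Proposition~4.5]{JS23}. For fixed $n$,
\begin{equation}\label{eq:smallomega}
\delta_n(\omega)\sim\frac{(n!)^2}{4^n\,(2n)!\,(2n+1)!}\,\omega^{2n+1},
\qquad\omega\to0,
\end{equation}
see \cite[Proposition~8.3]{JS23} or \cite[Proposition~2]{Jaw24}. An irreducible
unitary function $p/q$ gives the stable scheme $q(z)\zeta-p(z)$. Hence
$\eps_n(\omega)\leq\delta_n(\omega)$ for $\omega<(n+1)\pi$.

\begin{theorem}\label{thm:main}
There are constants $\kappa_n\in[1/(2\varrho),1)$, depending only on $n$ and the
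norm, with the following property. For each $\beta\in(0,1]$ there is $a_0>0$ such
that, for all $n\geq1$ and $\omega>0$:
\begin{enumerate}
\item[(a)] If a scheme in $\mathcal S_n$ resolves $[-\omega,\omega]$ with a
tolerance $\eps<a_0$, then
\[
\eps\geq\ee^{-\beta}\kappa_n\,\delta_n(\omega).
\]
\item[(b)] If $\delta_n(\omega)<a_0$, then there is an A-stable scheme with real
coefficients and of degree $n$ in $z$ which resolves $[-\omega,\omega]$ with
tolerance $\ee^{\beta}\kappa_n\,\delta_n(\omega)$. On this interval exactly one
root is within the tolerance, and all other roots have smaller modulus.
\end{enumerate}
Consequently, uniformly in $n$ and $\omega$,
\begin{equation}\label{eq:law}
\eps_n(\omega)=(\kappa_n+o(1))\,\delta_n(\omega)
\qquad\text{as }\delta_n(\omega)\to0.
\end{equation}
Moreover, $\kappa_n\to1/(2\capa K)$ as $n\to\infty$. For the Euclidean norm,
\begin{equation}\label{eq:kappa}
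\kappa_n=\frac12\prod_{j=1}^n\frac{j^2-1/9}{j^2-1/4}.
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sec:conclude}.

\begin{remark}\label{rmk:runge}
Part (a) fails if one only asks for an accurate root that depends continuously on
$x$. Let $\omega<\pi$ and let $\tau>0$ be small. By Runge's theorem there is an
irreducible rational function $F=F_1/F_2$ with $|F-1|<1/2$ on
$\{|\zeta|\geq1\}\cup\{\infty\}$, which is as close as we like to
$\tau+\log\zeta$ on a fixed neighbourhood of the arc
$\{\ee^{\ii x-\tau}:|x|\leq\omega\}$. The linear multistep scheme
$F_1(\zeta)-zF_2(\zeta)$ is A-stable and has one pole. A local inverse of $F$
provides a continuous root with error $O(\tau)$ on $[-\omega,\omega]$, and $\tau$
is arbitrary.
\end{remark}

\section{Comparison functions and a bound on the resolved interval}
\label{sec:extremal}

\subsection{A construction by gluing}\label{subsec:glue}

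Let $T$ be $K$ or $J$, and let $0<a<\pi$. The \emph{outer arc} of $aT$ is
$\{\|v\|=a,\ \real v\geq0\}$ if $T=K$, and the segment $aJ$ if $T=J$. It joins
$-\ii a$ to $\ii a$. The sets $2\pi\ii j+aT$ with $j\in\Z$ are disjoint. In a
plane with coordinate $w$, we consider the domain
\[
S_0=\Pi\setminus\bigcup_{j=0}^n(2\pi\ii j+aT).
\]
For $j=1,\ldots,n$, let $\Gamma_j$ be the open segment from $\ii(2\pi(j-1)+a)$ to
$\ii(2\pi j-a)$. We attach a copy $D_j$ of the open unit disc to $S_0$ along
$\Gamma_j$, identifying $w\in\Gamma_j$ with $\ee^w\in\partial D_j$. This gives a
simply connected Riemann surface $S=S(aT)$. It carries a holomorphic function
$H$, equal to $\ee^w$ on $S_0$ and to the disc coordinate on each $D_j$. The
zeros of $H$ are the centres of the $n$ discs.

The boundary of $S$ begins with the ray $\ii(-\infty,-a]$ and ends with the ray
$\ii[2\pi n+a,\infty)$. In between, the $n+1$ translated outer arcs alternate
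with the $n$ free arcs $\exp(aJ)\subset\partial D_j$.

For $T=J$, adding the boundary and $w=\infty$ gives a compact bordered Riemann
surface homeomorphic to a disc. Here one uses the chart $1/w$ at infinity and
square roots at the ends of the $\Gamma_j$. The surface $S(aK)$ is a Jordan
subdomain of $S(aJ)$. In both cases, the uniformization theorem and
Carath\'eodory's theorem give a conformal map $Z\colon S\to\Pi$ which extends to
a homeomorphism of the boundaries and fixes $\infty$. Reflection in the two rays
shows that $Z$ has a simple pole at $w=\infty$. We normalize $Z$ so that
\[
Z=w+\text{const}+O(1/w),\qquad w\to\infty,
\]
and so that the part of the boundary between the rays is mapped onto a symmetric
segment $\ii[-\Omega,\Omega]$. This defines a number
\[
\Omega=\Omega_n(aT)>0.
\]
We identify $S$ with $\Pi$ by $z=Z$, and define the comparison function
\[
\gamma(z)=H(z)\,\ee^{-z}.
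\]
The construction gives the following properties.
\begin{enumerate}
\item[(G1)] The function $\gamma$ is holomorphic in $\Pi$, continuous on
$\overline\Pi\cup\{\infty\}$, and has exactly $n$ zeros. The symmetry
$w\mapsto\overline w+2\pi\ii n$ of $S$ gives
$\gamma(\overline z)=\overline{\gamma(z)}$.
\item[(G2)] For $|x|\leq\Omega$ we have $\gamma(\ii x)=\ee^{v(x)-\ii x}$ with $v$
continuous. There are disjoint closed intervals $I_0,\ldots,I_n$ with convex hull
$[-\Omega,\Omega]$, on each of which $v$ runs along the outer arc from $-\ii a$
to $\ii a$ as $x$ increases. In the gaps between them, $v$ returns along $aJ$.
\item[(G3)] On $\ii\R\cup\{\infty\}$ we have $|\gamma|\geq1$, with equality
outside the segments $\ii I_j$.
\end{enumerate}
For $T=J$ we recover unitary best approximation.

\begin{proposition}\label{prop:unitary}
For $0<a<\pi$ we have $\delta_n(\Omega_n(aJ))=a$.
\end{proposition}
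\begin{proof}
For $T=J$ we have $|\gamma|=1$ on the whole boundary. By (G1) and reflection,
$r=1/\gamma$ is a unitary rational function of degree $n$. By (G2), its phase
error on $[-\Omega,\Omega]$ has maximal modulus $a$, and takes the values $\pm a$
alternately at $2n+2$ points. The usual equioscillation argument applies, as in
\cite[Theorem~5.1]{JS23}. A unitary $(n,n)$-rational function with a smaller
error would agree with $r$ at $2n+1$ points, and hence identically.
\end{proof}

\subsection{Counting windings}

For $T=K$, the number $\Omega_n$ bounds the resolved interval of every stable
scheme.

\begin{proposition}\label{prop:barrier}
If a scheme in $\mathcal S_n$ resolves $[-\omega,\omega]$ with a tolerance
$\eps\in(0,\pi)$, then $\omega<\Omega_n(\eps K)$.
\end{proposition}
\begin{proof}
Let $\gamma$ and $\Omega$ belong to $\eps K$, and suppose that
$\omega\geq\Omega$. With $\zeta_1,\ldots,\zeta_k$ denoting the roots of
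$P(\cdot,z)$, put
\[
Q(u,z)=\sum_{j=0}^k\frac{p_j(z)}{p_k(z)}\,u^{k-j}=\prod_{l=1}^k(1-u\zeta_l).
\]
By \eqref{eq:stable}, the rational functions $p_j/p_k$ are bounded on $\ii\R$, so
they are finite at $\infty$. Furthermore,
\begin{equation}\label{eq:Qbound}
|Q(u,z)|\geq(1-|u|)^k,\qquad|u|<1,\quad z\in\ii\R\cup\{\infty\}.
\end{equation}

By compactness, the zeros of \eqref{eq:resolve} keep a positive distance from the
curve $\|v\|=\eps$, uniformly for $|x|\leq\Omega$. Choose $\tau>0$ smaller than
this distance, and let
\[
F(v,x)=Q(\ee^{v-\tau-\ii x},\ii x),\qquad|x|\leq\Omega.
\]
The zeros of $F(\cdot,x)$ are those of \eqref{eq:resolve}, shifted to the right
by $\tau$. None of them lies on the outer arc of $\eps K$. By stability, none
lies in the closed left half-plane. Thus $F$ does not vanish on
$\partial(\eps K)\times[-\Omega,\Omega]$. The number $m$ of zeros of $F(\cdot,x)$
inside $\eps K$ is therefore independent of $x$, and $m\geq1$ by assumption.

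Now consider
\[
\Phi(z)=Q(\ee^{-\tau}\gamma(z),z).
\]
This function is meromorphic in $\Pi$ with at most $n$ poles. It is continuous up
to $\ii\R\cup\{\infty\}$ and does not vanish there. Indeed,
$\Phi(\ii x)=F(v(x),x)$ on the intervals $I_j$, and \eqref{eq:Qbound} applies
elsewhere. Let $\nu$ be the winding number of $\Phi(\ii x)$ about the origin as
$x$ increases from $-\infty$ to $\infty$. This direction is clockwise with
respect to $\Pi$. Hence $\nu$ is the number of poles minus the number of zeros,
and
\begin{equation}\label{eq:nu}
\nu\leq n.
\end{equation}

To compute $\nu$, define $\widetilde\gamma$ on $\ii\R\cup\{\infty\}$ by replacing
$v(x)$ with $\widetilde v(x)=\ii\imag v(x)\in\eps J$ on each $I_j$, and leaving
$\gamma$ unchanged elsewhere. Then $\widetilde\gamma$ is continuous and has
modulus one. By \eqref{eq:Qbound}, the closed curves
$Q(\theta\widetilde\gamma(\ii x),\ii x)$ with $0\leq\theta\leq\ee^{-\tau}$ avoid
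the origin. The curve for $\theta=0$ is constant, so all have winding number
zero.

It follows that $\nu$ is the sum over $j$ of the winding numbers of the loops
which follow $F(v(x),x)$ forwards along $I_j$ and $F(\widetilde v(x),x)$
backwards. In each loop the first argument of $F$ goes once counterclockwise
around $\partial(\eps K)$. The second argument can be deformed to a constant
without meeting a zero of $F$. Each loop therefore contributes $m$. We obtain
$\nu=(n+1)m$, which contradicts \eqref{eq:nu}.
\end{proof}

\section{Comparison with unitary best approximation}\label{sec:compare}

By Propositions~\ref{prop:unitary} and~\ref{prop:barrier}, we need to compare
$\Omega_n$ for multiples of $K$ and of $J$. For small $a$, the two surfaces differ
only near the bounded part of their boundaries. We first describe this region.

\subsection{A model surface}\label{subsec:model}

Let $N=2n+1$. We write $\lambda=\xi+\ii\eta$ and $y=\ee^\lambda$, and define
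\[
\Sigma(T)=\{\lambda:-\pi/2<\eta<N\pi-\pi/2,\ y\notin T\}.
\]
Over the $y$-plane this is a chain of $N$ sheets, in which $n+1$ copies of
$\Pi\setminus T$ alternate with $n$ copies of the left half-plane. We join
$\Sigma(T)$ to its mirror image under $\lambda\mapsto\overline\lambda-\ii\pi$
along the two rays where $\xi>0$ and $\eta\in\{-\pi/2,N\pi-\pi/2\}$. The result
is a domain $\widehat\Sigma(T)$ in the cylinder $\C/2\pi\ii N\Z$. It contains the
half-cylinder $\xi>\log\varrho$.

Let $s$ map $\Sigma(T)$ conformally onto the upper half-plane, taking these two
rays to $(1,\infty)$ and $(-\infty,-1)$, respectively. By reflection, $s$ maps
$\widehat\Sigma(T)$ onto $\C\setminus[-1,1]$. Therefore
\[
t=N\log\big(s+\sqrt{s^2-1}\big)
\]
maps $\widehat\Sigma(T)$ conformally onto $\Pi/2\pi\ii N\Z$. The function
$U=\real t$ is positive and harmonic, with zero boundary values. Both $1/s$ and
$\ee^{-\lambda/N}$ are local coordinates at the end $\xi=+\infty$. Hence $U-\xi$
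extends harmonically to that end, and we can define
\begin{equation}\label{eq:defkappa}
\log\big(2\kappa_n(T)\big)=\lim_{\xi\to\infty}(U-\xi),\qquad
\kappa_n=\kappa_n(K).
\end{equation}

\begin{proposition}\label{prop:model}
The following statements hold for $T\in\{J,K\}$.
\begin{enumerate}
\item[(i)] We have $U\geq\xi-\log\varrho$, $\kappa_n(J)=1$, and
$1/(2\varrho)\leq\kappa_n<1$.
\item[(ii)] The limit in \eqref{eq:defkappa} is uniform in $\eta$ and $n$.
Moreover, $\kappa_n\to1/(2\capa K)$ as $n\to\infty$.
\item[(iii)] For the Euclidean norm, $\kappa_n$ is given by \eqref{eq:kappa}.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:model}.

To connect the model with $S(aT)$, we join $S(aT)$ to its mirror image along its
two boundary rays and call the result $\widehat S(aT)$. By reflection, $Z$ maps
$\widehat S(aT)$ conformally onto $\C\setminus\ii[-\Omega,\Omega]$. Assume that
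$\varrho a<1$. We use the coordinates $v=w-2\pi\ii j$ on $S_0$, for
$j=0,\ldots,n$, and the principal logarithm $v=\log H$ on the discs. The $N$
pieces where $|v|<1$ are glued to each other in the same order as the sheets of
$\Sigma(T)$. Together with their mirror images they form a region which we call
the \emph{collar}. The substitution $v=a\ee^\lambda$ identifies the collar with
\[
\{\lambda\in\widehat\Sigma(T):\xi<\log(1/a)\}.
\]
For $\varrho a<R<1$, the closed curve $|v|=R$ in the collar separates the
boundary of $\widehat S(aT)$ from $w=\infty$. The part of $\widehat S(aT)$
outside this curve, with its coordinate $w$ near infinity, depends only on $n$
and $R$.

\subsection{Comparing Green functions}

\begin{proposition}\label{prop:compare}
For each $\beta\in(0,1]$ there is $a_1>0$ such that, for all $n\geq1$ and
$0<a<a_1$,
\[
\Omega_n(\ee^{-\beta}\kappa_naK)<\Omega_n(aJ)<\Omega_n(\ee^{\beta}\kappa_naK).
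\]
\end{proposition}
\begin{proof}
Let $a'T$ be one of the three sets in the statement. By
Proposition~\ref{prop:model}(i), the ratio $a'/a$ lies between two positive
constants. Let $G$ be the Green function of $\widehat S(a'T)$ with pole at
infinity. The segment $\ii[-\Omega,\Omega]$ has capacity $\Omega/2$, so
\begin{equation}\label{eq:Ginf}
G=\log|w|+\log(2/\Omega)+O(1/|w|),\qquad w\to\infty.
\end{equation}

We first show that $G/U$ varies slowly near the boundary. Put
$L=\log(1/(\varrho a'))$. By Proposition~\ref{prop:model}(i), the set $\{U<L\}$
lies in the collar. Thus, as a function of $t=t_1+\ii t_2$, $G$ is positive and
harmonic in the strip $0<t_1<L$ and vanishes for $t_1=0$. It extends by
reflection to an odd function of $t_1$. Consequently,
\[
(X,t_2)\mapsto G(|X|+\ii t_2)/|X|,\qquad X\in\R^3,\quad|X|<L,\quad t_2\in\R,
\]
is a positive harmonic function of four real variables. Harnack's gradient
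estimate in balls of radius $L/2$ gives
\begin{equation}\label{eq:harnack}
|\nabla_t\log(G/U)|\leq8/L\qquad\text{where }0<U\leq L/2.
\end{equation}

Let $M$ be large. For $a$ sufficiently small in terms of $M$, let $\mathcal C$ be
the curve $|v|=a\ee^M$ in the collar. On this curve $\xi=M+\log(a/a')$. By
Proposition~\ref{prop:model}(ii), the harmonic function
$U-\xi-\log(2\kappa_n(T))$ is $o(1)$ on the half-plane $\xi>M/2$ as $M\to\infty$,
uniformly in $n$. Its gradient on $\mathcal C$ is therefore $o(1/M)$. Hence, on
$\mathcal C$,
\[
U=M+c+o(1),\qquad\nabla_\lambda U=(1,0)+o(1/M),\qquad
c=\log\frac{2\kappa_n(T)\,a}{a'}.
\]
Let $\partial$ denote the derivative with respect to $\log|v|$. Since
$|\dd t/\dd\lambda|=|\nabla_\lambda U|$, the estimate \eqref{eq:harnack} yields
\begin{equation}\label{eq:dlogG}
\partial\log G=\frac1M-\frac c{M^2}+o(M^{-2})+O(1/L)\qquad\text{on }\mathcal C,
\end{equation}
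uniformly in $n$.

We use the subscript $0$ for $aJ$, and the subscripts $\pm$ for
$\ee^{\pm\beta}\kappa_naK$. Then $c_0=\log2$ and $c_\pm=\log2\mp\beta$. Choose
first $M$ large and then $a_1$ small, both independently of $n$. By
\eqref{eq:dlogG}, the difference $\partial\log G_\pm-\partial\log G_0$ has the
sign $\pm$ at every point of $\mathcal C$.

The three surfaces agree outside $\mathcal C$. Green's identity on this common
part, together with \eqref{eq:Ginf}, gives
\[
2\pi\log\frac{\Omega_\pm}{\Omega_0}
=\int_{\mathcal C}(G_0\,\partial G_\pm-G_\pm\,\partial G_0)\,\dd\eta
=\int_{\mathcal C}G_0G_\pm\,(\partial\log G_\pm-\partial\log G_0)\,\dd\eta.
\]
Thus $\Omega_-<\Omega_0<\Omega_+$.
\end{proof}

\section{A-stable schemes that approach the bound}\label{sec:attain}

In this section $H$, $\gamma$ and $\Omega$ belong to $aK$. The function
$1/\gamma$ has $n$ poles in $\Pi$, has modulus at most one on the imaginary axis,
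and approximates $\ee^{\ii x}$ on $[-\Omega,\Omega]$ with error $a$. To obtain a
scheme from it, we solve $\gamma(z)=u$ for $z$ and shift the result to the left.
The shift must be large compared with $a$ to separate the roots. The next result
shows that such a shift hardly affects the error.

\begin{proposition}\label{prop:layer}
For each $\alpha\in(0,1]$ there is $a_2>0$ such that the following holds for all
$n\geq1$ and $0<a<a_2$, with $\sigma=a^{3/4}$.
\begin{enumerate}
\item[(i)] If $0<\real z\leq\sigma$, then $|H(z)|\geq\ee^{-\alpha a}$.
\item[(ii)] If $|x|\leq\Omega$, then $H(\sigma+\ii x)=\ee^v$ for some $v$ with
$\|v\|\leq(1+\alpha)a$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:layer}.

\begin{proposition}\label{prop:attain}
For each $\beta\in(0,1]$ there is $a_3>0$ with the following property. For all
$n\geq1$ and $0<a<a_3$, there is an A-stable scheme with real coefficients and of
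degree $n$ in $z$ which resolves $[-\Omega_n(aK),\Omega_n(aK)]$ with tolerance
$\ee^\beta a$. On this interval exactly one root is within the tolerance, and all
other roots have smaller modulus.
\end{proposition}
\begin{proof}
Let $|u|<1$. By (G1), (G3) and Rouch\'e's theorem, the equation $\gamma(z)=u$ has
exactly $n$ solutions $z_1(u),\ldots,z_n(u)$ in $\Pi$, counted with multiplicity.
They stay in a compact subset of $\Pi$ when $u$ stays in a compact subset of the
unit disc. Define
\[
W(u,z)=\prod_{l=1}^n\big(z-z_l(u)\big).
\]
The power sums of the $z_l(u)$ are contour integrals of
$z^j\gamma'(z)/(\gamma(z)-u)$. As in the Weierstrass preparation theorem, the
coefficients of $W$ are therefore holomorphic for $|u|<1$, and
$W(u,z)/(\gamma(z)-u)$ is holomorphic and zero-free for $|u|<1$ and $z\in\Pi$. By
(G1), the Taylor coefficients of $W$ are real.

Apply Proposition~\ref{prop:layer} with $\alpha=\beta/(2+2\|1\|)$, and put
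\[
\widetilde W(u,z)=W(\ee^{-\sigma-2\alpha a}u,\ z+\sigma).
\]
This is a monic polynomial of degree $n$ in $z$, whose coefficients are
holomorphic in a neighbourhood of the disc $|u|\leq\ee^\sigma$. For such $u$, it
vanishes if and only if
\begin{equation}\label{eq:zeroset}
z+\sigma\in\Pi\qquad\text{and}\qquad u=\ee^{2\alpha a-z}H(z+\sigma).
\end{equation}
We draw two conclusions.
\begin{enumerate}
\item[(1)] If \eqref{eq:zeroset} holds with $\real z\leq0$, then
$|u|\geq\ee^{\alpha a}>1$ by Proposition~\ref{prop:layer}(i). Hence the zeros of
the polynomials $\widetilde W(u,\cdot)$ with $|u|\leq1$ form a compact subset of
$\Pi$.
\item[(2)] Let $|x|\leq\Omega$. By Proposition~\ref{prop:layer}(ii), the value of
$u$ in \eqref{eq:zeroset} for $z=\ii x$ is $\ee^{v-\ii x}$ with
\[
\|v\|\leq(1+\alpha+2\alpha\|1\|)\,a<\ee^\beta a.
\]
For small $a$, the map $v\mapsto\ee^{v-\ii x}$ takes the ball
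$\|v\|\leq\ee^\beta a$ injectively into the disc $|u|<\ee^\sigma$. Thus
$\widetilde W(\cdot,\ii x)$ has exactly one zero in $|u|\leq\ee^\sigma$. This zero
is simple and lies in the interior of the image of the ball.
\end{enumerate}

Let $W_k$ be the Taylor polynomial of $\widetilde W$ of degree $k$ in $u$. It is
again monic of degree $n$ in $z$, and its coefficients converge to those of
$\widetilde W$ uniformly for $|u|\leq\ee^\sigma$. For large $k$, the conclusion of
(1) holds for $W_k$ by continuity of zeros. The conclusion of (2) holds for $W_k$
by Rouch\'e's theorem and compactness of $[-\Omega,\Omega]$. For such a $k$, let
\[
P(\zeta,z)=\zeta^k\,W_k(1/\zeta,z).
\]
Its leading coefficient is $p_k=W_k(0,\cdot)$, and (1) shows that $P$ is
A-stable. By (2), for $|x|\leq\Omega$ it has exactly one root of modulus at least
$\ee^{-\sigma}$. This root has error less than $\ee^\beta a$, and all other roots
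have errors greater than $\ee^\beta a$.
\end{proof}

\section{The accuracy barrier and its consequences}\label{sec:conclude}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\kappa_n$ by \eqref{eq:defkappa}. The stated properties of these
constants are in Proposition~\ref{prop:model}. Since
$1/(2\varrho)\leq\kappa_n<1$, we can choose $a_0$ independently of $n$ so that
all propositions used below apply.

(a) Put $a=\ee^\beta\eps/\kappa_n$. Propositions~\ref{prop:barrier}
and~\ref{prop:compare} give
\[
\omega<\Omega_n(\eps K)<\Omega_n(aJ).
\]
By Proposition~\ref{prop:unitary} and monotonicity, $\delta_n(\omega)\leq a$.

(b) Put $a=\ee^{\beta/3}\delta_n(\omega)$ and $a'=\ee^{\beta/3}\kappa_na$. Since
$\delta_n(\Omega_n(aJ))=a>\delta_n(\omega)$, monotonicity and
Proposition~\ref{prop:compare} give
\[
\omega<\Omega_n(aJ)<\Omega_n(a'K).
\]
Proposition~\ref{prop:attain}, applied with $a'$ and $\beta/3$, provides the
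required scheme.

Finally, \eqref{eq:law} follows from (a), (b) and
$\eps_n(\omega)\leq\delta_n(\omega)$.
\end{proof}

At the cost of the sharp constant, the lower bound holds for all tolerances.

\begin{corollary}
There is $c>0$, depending only on the norm, such that
$\eps\geq c\,\delta_n(\omega)$ whenever a scheme in $\mathcal S_n$ resolves
$[-\omega,\omega]$ with tolerance $\eps$. In particular, a tolerance $\eps<c\pi$
requires $n+1>\omega/\pi$.
\end{corollary}
\begin{proof}
Take $\beta=1$ in Theorem~\ref{thm:main}. For $\eps<a_0$ use part (a) and
$\kappa_n\geq1/(2\varrho)$. Otherwise use $\delta_n(\omega)\leq\pi$. The last
claim follows because $\delta_n(\omega)=\pi$ for $\omega\geq(n+1)\pi$.
\end{proof}

The number $\omega/\pi$ counts the wavelengths of $\ee^{\ii x}$ in the interval.
Thus an accurate stable scheme needs essentially one pole per wavelength, however
many steps it uses. At the other extreme we obtain the following.

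\begin{corollary}
For the Euclidean norm and fixed $n\geq1$,
\[
\eps_n(\omega)\sim\frac{(n!)^2}{2\,(2n)!\,(2n+1)!}
\prod_{j=1}^n\frac{j^2-1/9}{4j^2-1}\ \omega^{2n+1},\qquad\omega\to0.
\]
In particular, the infimum of the tolerances with which A-stable linear multistep
schemes resolve $[-\omega,\omega]$ is asymptotic to $\omega^3/81$.
\end{corollary}
\begin{proof}
Combine \eqref{eq:smallomega}, \eqref{eq:law} and \eqref{eq:kappa}. For $n=1$,
the schemes in Theorem~\ref{thm:main}(b) have degree one in $z$.
\end{proof}

For comparison, the leading error terms of the trapezoidal rule and of the
unitary best approximant of degree one are $\omega^3/12$ and $\omega^3/48$.

\begin{remark}
The order barrier of \cite{WHN78} is a limiting case. Suppose that a scheme in
$\mathcal S_n$ has the simple root $\zeta=1$ at $z=0$, and that its continuation
is $\ee^z+O(z^{p+1})$ with $p\geq1$. For a suitable $C$ and all small $\omega$,
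the scheme resolves $[-\omega,\omega]$ with tolerance $C\omega^{p+1}$.
Theorem~\ref{thm:main}(a) and \eqref{eq:smallomega} then give $p\leq2n$.
\end{remark}

\appendix
\section*{Appendix}

\section{Properties of the model surface}\label{app:model}

We write $g_T$ for the Green function of $\C\setminus T$ with pole at infinity,
so that $g_T(y)=\log|y|-\log\capa T+o(1)$ as $y\to\infty$. Recall that
$\capa J=1/2$.

\begin{proof}[Proof of Proposition~\ref{prop:model}(i)]
On the half-cylinder $\xi>\log\varrho$, the function $U-\xi+\log\varrho$ is
bounded and harmonic, with non-negative boundary values. This proves
$U\geq\xi-\log\varrho$ there, and the inequality is trivial elsewhere. It follows
that $2\kappa_n\geq1/\varrho$.

Since $\widehat\Sigma(T)\subset\widehat\Sigma(J)$, the function $g_J(y)-U$ is
bounded and harmonic on $\widehat\Sigma(T)$. It extends to the end $\xi=+\infty$
with the value $-\log\kappa_n(T)$. For $T=J$ its boundary values vanish, so
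$U=g_J(y)$ and $\kappa_n(J)=1$. For $T=K$ its boundary values are non-negative
and not identically zero. Hence $U\leq g_J(y)$ and $\kappa_n<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}(ii)]
For $T=J$ the claim follows from $U=g_J(y)$. Let $T=K$, and let $C$ denote
constants independent of $n$. Define $V=g_K(y)$ on $\Sigma(K)$, and extend $V$
symmetrically to $\widehat\Sigma(K)$. By the preceding proof, $U$ differs from
$\max(\xi,0)$ by at most $C$. The same is true of $V$, so $|U-V|\leq C$.

Let $\varphi$ map $\C\setminus K$ conformally onto the exterior of the unit disc,
fixing infinity. The domain $\{\lambda\in\C:\ee^\lambda\notin K\}$ is the
universal cover of $\C\setminus K$. A branch of $\mu=\log\varphi(\ee^\lambda)$
maps it conformally onto $\Pi$. The argument of $\varphi(y)/y$ is single-valued
and bounded, since $\varphi$ is continuous up to $\partial K$ and $K$ agrees with
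a half-plane near $y=0$. Thus $|\imag\mu-\eta|\leq C$, and the image of
$\Sigma(K)$ contains the half-strip
\[
\real\mu>0,\qquad C<\imag\mu<N\pi-C.
\]
On this half-strip $U-V$ is bounded and harmonic, and it vanishes for
$\real\mu=0$. A harmonic function which is bounded by $C$ on a half-disc of
radius $d$, and vanishes on its diameter, is $O(1/d)$ at bounded distance from
the centre. Using the symmetry for the mirror image, we conclude that
\begin{equation}\label{eq:UV}
|U-V|\leq\frac C{1+d(\eta)}\qquad\text{on the line }\xi=\xi_0:=1+\log\varrho,
\end{equation}
where $d(\eta)$ is the distance from $\eta$ to $-\pi/2+N\pi\Z$.

Let $f(\eta)=U(\xi_0+\ii\eta)-\xi_0+\log\capa K$ for $\eta\in\R$, so that
$|f|\leq C$. The mean of $g_K$ over the circle $|y|=\ee^{\xi_0}$ is
$\xi_0-\log\capa K$. Hence the function obtained from $f$ by replacing $U$ with
$V$ has mean zero on each interval of length $2\pi$ that avoids
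$-\pi/2+N\pi\Z$. Together with \eqref{eq:UV}, this shows that every interval $I$
of length $\ell$ satisfies
\begin{equation}\label{eq:means}
\Big|\frac1\ell\int_If\,\dd\eta\Big|
\leq C\Big(\frac1\ell+\frac1N\Big)\log\big(2+\min(\ell,N)\big).
\end{equation}

For $\xi>\xi_0$, the bounded harmonic function $U-\xi+\log\capa K$ is the Poisson
integral of $f$. The Poisson kernel is even and decreases away from the origin.
Therefore this integral is an average of means of $f$ over intervals of length
$(\xi-\xi_0)\theta$, with respect to a fixed probability measure on
$\theta\in(0,\infty)$. By \eqref{eq:means} and $|f|\leq C$,
\[
\sup_\eta|U-\xi+\log\capa K|\to0\qquad\text{as }\min(\xi,N)\to\infty.
\]
Letting $\xi\to\infty$ first gives $2\kappa_n\to1/\capa K$. Given $\tau>0$, it
also follows that $|U-\xi-\log(2\kappa_n)|<\tau$ once $\xi$ and $N$ both exceed a
threshold. For each of the finitely many remaining $N$, the same inequality holds
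for large $\xi$ by \eqref{eq:defkappa}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}(iii)]
Here $K$ is a half-disc. As $s\to\infty$ we have $U=N\log|2s|+o(1)$, so
\eqref{eq:defkappa} gives
\begin{equation}\label{eq:ys}
|y|\sim4^n|s|^N/\kappa_n.
\end{equation}
Consider
\[
\psi=\Big(\frac{y+\ii}{y-\ii}\Big)^2
\]
as a function of $s$ in the upper half-plane. For real $s$, the point $y$ lies on
the imaginary axis or on the unit circle, so $\psi$ is real or infinite. By
reflection, $\psi$ is a rational function of $s$ with $\psi(\infty)=1$.

The values $y=\pm\ii$ are taken only at the corners of $\Sigma(K)$. The corners
at $s=1$ and $s=-1$ have angle $\pi/2$. They give a simple zero and a simple pole
of $\psi$, respectively. The other $2n$ corners have angle $3\pi/2$. They give
$n$ triple zeros and $n$ triple poles. Hence there are monic polynomials $p$ and
$q$ of degree $n$ with
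\[
\psi=\Big(\frac p{q\,\chi}\Big)^3,\qquad
\chi(s)=\Big(\frac{s+1}{s-1}\Big)^{1/3}.
\]
Since $|\psi-1|\sim4/|y|$, the relation \eqref{eq:ys} implies
\begin{equation}\label{eq:pade}
\Big|\chi-\frac pq\Big|\sim\frac{4\kappa_n}{3\cdot4^n}\,|s|^{-2n-1},
\qquad s\to\infty.
\end{equation}
Thus $p/q$ is the diagonal Pad\'e approximant to $\chi$ at infinity. We have
\[
\chi(s)=1+\int_{-1}^1\frac{\rho(x)\,\dd x}{s-x},\qquad
\rho(x)=\frac{\sin(\pi/3)}\pi\Big(\frac{1+x}{1-x}\Big)^{1/3},
\]
and $\rho$ has total mass $2/3$. The relation $q\chi-p=O(s^{-n-1})$ makes $q$ the
monic Jacobi polynomial of degree $n$ for this weight, and gives
\[
\chi-\frac pq\sim s^{-2n-1}\int_{-1}^1q^2\rho\,\dd x.
\]
For the Jacobi parameters $(-1/3,1/3)$, the squared norms of the monic
polynomials of degrees $j$ and $j-1$ have the ratio $(j^2-1/9)/(4j^2-1)$, see
\cite[Chapter~IV]{Sze75}. Comparison with \eqref{eq:pade} yields
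\[
\frac{4\kappa_n}{3\cdot4^n}=\frac23\prod_{j=1}^n\frac{j^2-1/9}{4j^2-1},
\]
which is \eqref{eq:kappa}.
\end{proof}

Euler's product for the sine shows that \eqref{eq:kappa} tends to $3\sqrt3/8$.
This agrees with part (ii), since the unit half-disc has capacity
$4/(3\sqrt3)$.

\section{The comparison function near the imaginary axis}\label{app:layer}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
We write $c$ for positive constants that depend only on $\alpha$ and the norm,
and assume $\varrho a\leq1/32$. The function $m=\real Z$ is positive and harmonic
on $S=S(aK)$. On the half-plane $\real w>\varrho a$, the difference $m-\real w$
is bounded. The minimum principle gives $m\geq\real w-\varrho a$ there. In
particular, $m\geq1/2$ for $\real w=1$.

(i) Fix $j\in\{1,\ldots,n\}$. Consider the union of $D_j$, $\Gamma_j$ and the
part of $S_0$ where $\real w<1$ and $2\pi(j-1)<\imag w<2\pi j$. The function $H$
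maps this union conformally onto
\[
\Delta=\{|H|<\ee\}\setminus\big([1,\ee]\cup\exp(aK)\big).
\]
On $\Delta$, the function $\real\sqrt{1-H}$ is harmonic and less than $2$. It
vanishes on $[1,\ee]$ and is at most $\sqrt{2\varrho a}$ on $\exp(aK)$. By the
minimum principle,
\[
m\geq\tfrac14\big(\real\sqrt{1-H}-\sqrt{2\varrho a}\big)\qquad\text{on }\Delta.
\]
In the unit disc we have $\real\sqrt{1-H}\geq\sqrt{|1-H|/2}$. Hence
$m\geq\sqrt a/4$ at the points of $D_j$ with $|1-H|\geq16\varrho a$.

Any other point of $D_j$ with $|H|\leq\ee^{-\alpha a}$ lies at bounded hyperbolic
distance from $H=1-16\varrho a$ in the unit disc. Harnack's inequality therefore
gives
\begin{equation}\label{eq:mlower}
m\geq c\sqrt a\qquad\text{at all points of $D_j$ with }|H|\leq\ee^{-\alpha a}.
\end{equation}
Outside the discs we have $|H|\geq1$. Since $\sigma<c\sqrt a$ for small $a$, this
proves (i).

(ii) On $\widehat S(aK)$, let $d$ denote the distance from $Z$ to
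$\ii[-\Omega,\Omega]$. Let $B$ be the part of the collar where
$\|v\|\geq(1+\alpha)a$ and $|v|\leq1/2$. In the coordinate $\lambda$, each point
of $B$ is the centre of a disc of radius $c$ that is embedded in the collar. On
this disc, $Z$ is univalent and omits $\ii[-\Omega,\Omega]$. Koebe's one-quarter
theorem gives $|\dd Z/\dd\lambda|\leq4d/c$ on $B$. Hence $\log d$ changes by at
most a constant times the $\lambda$-length along any path in $B$.

Let $\mathcal C'$ be the closed curve $\|v\|=(1+\alpha)a$ in the collar. It lies
in $B$ for small $a$. Since $n\geq1$, each point of $\mathcal C'$ can be joined
within $B$, by a path of bounded $\lambda$-length, to the point $v=-2\varrho a$
of some disc $D_j$ or to its mirror image. At such a point,
$d\geq|\real Z|\geq c\sqrt a$ by \eqref{eq:mlower}. It follows that
$d\geq c\sqrt a>\sigma$ on $\mathcal C'$ for small $a$.

For $|x|\leq\Omega$, the segment from $\ii x$ to $\sigma+\ii x$ starts on
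$\ii[-\Omega,\Omega]$ and satisfies $d\leq\sigma$. Hence it does not cross
$\mathcal C'$. Its endpoint lies in the part of the collar where
$\|v\|<(1+\alpha)a$, and there $H=\ee^v$.
\end{proof}

\end{document}
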